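# What Two Successors Buy: Sharp Sample Thresholds for Safe Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement with baseline bootstrapping (SPIBB) changes a behavior policy only at state-action pairs that occur more than $N$ times in a data set. Wienhöft et al. (2023) reduce every MDP to one with two successors per pair, and conclude that $N$ need only be logarithmic in the number of states. We show that this conclusion is false, and we determine the correct threshold for data sets of complete episodes. For a fixed number of actions and a small relative error $\varepsilon$, it is $\tilde\Theta(|S|/((1-\gamma)\varepsilon^2))$. If every pair has at most $k$ successors to begin with, then $|S|$ is replaced by $|S|^\nu$, where $\nu=\max\{0,\log_{k|A|}(\gamma^2k|A|)\}$. Thus the claimed rate holds on two-successor MDPs, up to logarithms, exactly when $2\gamma^2|A|\le1$. With two successors, four actions and $\gamma=0.95$, the exponent is about $0.95$.

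## 1 Introduction

In offline reinforcement learning, an agent must choose a policy for an unknown *Markov decision process* (MDP) from the recorded interactions of a *behavior policy*. *Safe policy improvement* (SPI) adds the requirement that, with high probability, the new policy is not much worse than the old one.

SPIBB (Laroche et al., 2019) addresses this requirement with a count threshold $N$. It optimizes in an estimated model, but keeps the behavior policy at every pair observed at most $N$ times. The original guarantee asks for a threshold linear in the number of states. Wienhöft et al. (2023) attribute this dependence to the branching factor, and use a transformation into *two-successor MDPs* to derive a logarithmic threshold. Their results underlie the best guarantees currently stated for SPIBB (Engelen et al., 2025, 2026).

We ask how small the threshold can be, and how much a bounded branching factor helps.

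**Contributions.** Our main result is a lower bound (Section 4). The counts that decide where SPIBB may improve are correlated with the errors of the estimated model. We construct MDPs in which SPIBB tends to improve at just those states whose probability it has overestimated. The resulting bias is as large as the full $L_1$-error of an empirical distribution, so the linear dependence on $|S|$ is necessary.

We then prove a matching upper bound (Section 5). For a fixed number of actions, the two bounds determine the worst-case error up to logarithms, jointly in the threshold, the number of states and the discount factor. The original guarantee can be improved by one factor of $1/(1-\gamma)$ in the threshold, and by no more. Bounded branching gives a further improvement, with a phase transition at $\gamma^2k|A|=1$.

Section 6 gives a numerical counterexample at the parameters used by Wienhöft et al. All proofs are in Appendix A.

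## 2 Preliminaries

**Definition 1 (MDP).** An MDP $M=(S,A,\iota,P,R,\gamma)$ has finite state and action sets, an initial state $\iota$, and a discount factor $\gamma\in(0,1)$. Each enabled pair $x=(s,a)$ has a reward $R(x)$ and a successor distribution $P(\cdot\mid x)$. One terminal state $\bot\neq\iota$ has no actions. We call $M$ a *$k$-successor MDP* if every pair has at most $k$ successors.

Policies are memoryless and may randomize. We write $V^\pi_M(s)$ for the expectation of $\sum_{t\ge0}\gamma^tR(s_t,a_t)$ from $s$, and $Q^\pi_M$ for the action-value function. The *performance* is $\rho(\pi,M)=V^\pi_M(\iota)$.

The number $V_{\max}$ bounds $\sum_t\gamma^t|R(s_t,a_t)|$ along every path from every state. The usual choice $R_{\max}/(1-\gamma)$ always qualifies. We put $H=1/(1-\gamma)$ and $b=k|A|$. Logarithms without a base are natural. The letters $c,C,C_0$ denote positive absolute constants, and $c_b,C_b$ may depend on $b$.

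## 3 Safe Policy Improvement

The behavior policy $\pi_b$ and the rewards are known. The data set consists of $n$ independent episodes that start in $\iota$ and follow $\pi_b$ until they reach $\bot$. We assume that this happens almost surely. All guarantees refer to the randomness of the data set.

### 3.1 Maximum Likelihood Estimation

Let $\#(\cdot)$ count the occurrences of a state, pair or transition in the data. The *MLE-MDP* $\tilde M$ is obtained from $M$ by replacing $P$ with
$$\tilde P(s'\mid x)=\#(x,s')/\#(x).$$
A pair with no samples leads to $\bot$. Our counterexamples do not rely on this convention (Sections 4.2 and 6).

### 3.2 SPI with Baseline Bootstrapping

Fix an integer $N\ge1$. A pair $x$ is *known* if $\#(x)>N$, and *bootstrapped* otherwise. Let $\Pi_b$ be the set of policies with $\pi(a\mid s)=\pi_b(a\mid s)$ at every bootstrapped pair. SPIBB returns a policy $\pi_\odot$ that maximizes $V^\pi_{\tilde M}$ over $\Pi_b$ at all states. Define
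$$\mathrm{loss}=\rho(\pi_b,M)-\rho(\pi_\odot,M),\qquad \mathrm{gap}=\mathrm{loss}+\rho(\pi_\odot,\tilde M)-\rho(\pi_b,\tilde M).$$
The gap is the amount by which SPIBB overestimates its own improvement. It is at least the loss, because $\pi_b\in\Pi_b$.

The published guarantees assert that, with probability at least $1-\delta$,
$$\mathrm{gap}\le4HV_{\max}\sqrt{\frac2N\log\frac\Gamma\delta}.\tag{1}$$
Laroche et al. (2019) have $\Gamma=2|S||A|2^{|S|}$. Wienhöft et al. (2023) claim $\Gamma=8|S||A|$ for two-successor MDPs (their Lemma 1) and $\Gamma=8|S|^2|A|^2$ for all MDPs (their Theorem 3). Their Theorem 4, in the form given in their Table 1, claims a still smaller bound.

**Definition 2 (Best possible guarantee).** Fix $|S|,|A|,\gamma,V_{\max},N$ and $\delta$. Let $\zeta_k^*$ be the infimum of all $\zeta$ such that $\mathbb P(\mathrm{gap}\le\zeta)\ge1-\delta$ for every $k$-successor MDP with these parameters, every $\pi_b$, and every $n>N$. Without a restriction on successors, we write $\zeta^*$.

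The condition $n>N$ ensures that the initial state is well sampled. It is not needed for upper bounds on the loss. Throughout, we abbreviate
$$N'=(1-\gamma)N,\qquad L=\log(3N|S||A|/\delta).$$

## 4 Lower Bounds for SPI

### 4.1 A Family of $k$-Successor MDPs

Fix $k,|A|\ge2$ and integers $d_1\ge0$, $d_2\ge1$. Put $d=d_1+d_2$ and $m=b^{d_1}k^{d_2}$. The remaining parameters are probabilities $\eta,p,q\in(0,1)$ and a *toll* $\theta\in[0,1]$. Rewards not mentioned below are zero.

- **Initial state.** Action $\mathsf{safe}$ leads to $\bot$. Action $\mathsf{risky}$ leads to a state $o$ with probability $p$, and back to $\iota$ otherwise. The behavior policy plays $\mathsf{risky}$ with probability $\eta$.
- **Tree.** The state $o$ is the root of a tree of depth $d$ with $m$ leaves. States on the first $d_1$ levels have $|A|$ actions, among which $\pi_b$ chooses uniformly. States on the next $d_2$ levels have one action. Each pair moves uniformly to one of its own $k$ children. Every action at $o$ has reward $-\theta\gamma^d/3$.
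- **Leaves.** Action $\mathsf{good}$ has reward $(1-\gamma)/3$ and stays at the leaf. Action $\mathsf{bad}$ has reward $-2(1-\gamma)/3$, leads to $\bot$ with probability $q$, and stays otherwise. The behavior policy plays $\mathsf{good}$ with probability $2/3$.

This is a $k$-successor MDP with at most $2m+1$ states and $V_{\max}=1$. Other values of $V_{\max}$ are obtained by scaling the rewards.

Let $Y_i$ be the number of episodes that enter leaf $i$, and let $Y=\sum_iY_i$. Let $K_i$ indicate that both actions at leaf $i$ are known. Let $\tilde w_i$ be the probability of reaching leaf $i$ from $o$ in $\tilde M$ under $\pi_b$. The true and estimated probabilities of reaching a leaf where SPIBB can improve are
$$F=\frac1m\sum_iK_i,\qquad\tilde F=\sum_i\tilde w_iK_i.$$
Finally, put $\tilde p=\tilde P(o\mid\iota,\mathsf{risky})$ and $\kappa(p)=\gamma p/(1-\gamma+\gamma p)$.

**Lemma 1 (Performance of SPIBB).** *Suppose that both actions at $\iota$ are known, that $Y\le N$ or $d_1=0$, and that $\tilde F>\theta$. Then*
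$$\rho(\pi_\odot,M)=\tfrac13\gamma^d\kappa(p)(F-\theta),\qquad\rho(\pi_\odot,\tilde M)=\tfrac13\gamma^d\kappa(\tilde p)(\tilde F-\theta).$$

### 4.2 Bias from Thresholding the Counts

We tune the parameters so that each leaf is entered about $\lambda\asymp N'/m$ times, and so that $\lambda$ entries produce about $N$ samples of $\mathsf{bad}$. A leaf then tends to become known when it was entered more often than expected. The MLE-MDP overweights these leaves by a relative amount of order $\lambda^{-1/2}$. These errors favor the same direction, so they do not average out over the leaves.

**Theorem 1 (Lower bound).** *There are $c,C_0>0$ with the following property. Suppose that $k^{d_2}\ge C_0$ and $N'\ge C_0m$, and put*
$$\Delta=c\,V_{\max}\,\gamma^{d+1}\sqrt{m/N'}.$$

*(a) For some MDP of the family and some $n>N$, we have $\mathbb P(\mathrm{gap}\ge\Delta)\ge0.9$.*

*(b) For some MDP of the family and some $n>N$, we have $\mathbb P(\mathrm{loss}\ge\Delta)\ge c\min\{1,m/\sqrt{N'}\}$.*

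The effect does not come from missing data. In the proof, $\lambda=N'/(2m)$, and the probability that some pair is unobserved is at most $3me^{-2\lambda/3}+o(1)$ as $n\to\infty$. This is negligible when $\lambda$ is a large multiple of $\log m$.

The construction does use long episodes, since a visit to a leaf lasts on the order of $Hm$ steps. They form a vanishing fraction of the episodes, and the mean episode length tends to one as $n\to\infty$.

**Why the transformation does not help.** The proof of Lemma 1 of Wienhöft et al. (2023) uses options that take a known action and then follow $\pi_b$ through bootstrapped pairs. These pairs include all those at auxiliary states. The proof identifies the transition law of an option with that of its first step, and applies the bound of Weissman et al. (2003) with two outcomes. But the whole option can end in as many states as before the transformation, and the errors after its first step are never bounded.

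## 5 SPI in $k$-Successor MDPs

An upper bound must account for the errors at bootstrapped pairs. The key observation is that $N$ visits to a pair also supply $N$ independent continuations under $\pi_b$. Apart from rare events, a policy in $\Pi_b$ can therefore visit a bootstrapped pair only in proportion to that pair's count.

**Theorem 2 (Uniform estimation error).** *Let $M$ be a $k$-successor MDP, and let $n$ be arbitrary. With probability at least $1-\delta$, every $\pi\in\Pi_b$ and every state $s_0$ with $\#(s_0)>N$ satisfy $|V^\pi_{\tilde M}(s_0)-V^\pi_M(s_0)|\le B$, where*
$$B=CV_{\max}\inf_{J\in\mathbb N_0}\left[\sum_{t<J}\gamma^t\sqrt{\frac{(t+1)b^{t+1}L}N}+\gamma^J\min\left\{1,\sqrt{\frac{(J+H)|S||A|L}N}\right\}\right].$$

The choice $J=0$ does not involve $k$, and so applies to all MDPs.

**Corollary 1 (Improvement guarantee).** *On the same event, $\rho(\pi_\odot,M)\ge\rho(\pi,M)-2B$ for every $\pi\in\Pi_b$. In particular, $\mathrm{loss}\le2B$. If $n>N$, then also $\mathrm{gap}\le2B$.*

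### 5.1 The Exact Rate

**Theorem 3 (Matching bounds).** *Let $|A|\ge2$, $\delta\le1/2$ and $m_*=\min\{|S|,N'\}$.*

*(i) If $\gamma\ge1/2$ and $m_*\ge C$, then*
$$c\sqrt{\frac{m_*}{N'}}\le\frac{\zeta^*}{V_{\max}}\le C\sqrt{|A|L}\,\sqrt{\frac{m_*}{N'}}.$$

*(ii) Let $k\ge2$ and $\nu=\max\{0,\log_b(\gamma^2b)\}$. If $\gamma\ge1/b$ and $m_*\ge C_b$, then*
$$c_b\sqrt{\frac{m_*^\nu}{N'}}\le\frac{\zeta_k^*}{V_{\max}}\le C_bL^2\sqrt{\frac{m_*^\nu}{N'}}.$$

*The upper bounds need no restriction on $\gamma$. If $\delta\le c/\sqrt N$, all four bounds remain true with the loss in place of the gap in Definition 2.*

To compare with (1), fix $\gamma$ and $|A|$, and let $|S|\approx N'\to\infty$. The claimed logarithmic bounds are then $O(\sqrt{\log N/N})$.

By part (i), $\zeta^*$ does not even tend to zero. This refutes Theorems 3 and 4 of Wienhöft et al. By part (ii), $\zeta_2^*$ is at least of order $N^{-(1-\nu)/2}$. This refutes their Lemma 1 whenever $2\gamma^2|A|>1$. When $2\gamma^2|A|\le1$ and $n>N$, the rate in that lemma is correct up to logarithms.

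The transition has a simple cause. Each additional level of the tree multiplies the bias at the leaves by $\sqrt b$ and discounts it by $\gamma$.

**Comparison of Different $N$.** Table 1 lists the guarantees and the thresholds they require for relative error $\varepsilon$.

| Result | MDPs | Relative error | Threshold |
|---|---|---|---|
| Laroche et al. (2019) | all | $H\sqrt{\lvert S\rvert/N}$ | $H^2\lvert S\rvert/\varepsilon^2$ |
| Wienhöft et al. (2023), refuted | all | $H\sqrt{1/N}$ | $H^2/\varepsilon^2$ |
| Theorem 3(i), tight | all | $\sqrt{H\lvert S\rvert/N}$ | $H\lvert S\rvert/\varepsilon^2$ |
| Theorem 3(ii), tight | $k$-successor | $\sqrt{H\lvert S\rvert^\nu/N}$ | $H\lvert S\rvert^\nu/\varepsilon^2$ |

*Table 1: Orders of magnitude for $N\ge H|S|$, with $|A|$ and $k$ fixed and logarithms omitted.*

## 6 Evaluation on an Example

Wienhöft et al. illustrate their thresholds with $|A|=4$, $V_{\max}=1$, $\gamma=0.95$, $\delta=0.1$ and admissible loss $0.1$. For $|S|=10^8$, their Theorem 3 prescribes $N\approx5.6\cdot10^7$, and their Theorem 4 prescribes less.

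**Proposition 1 (Explicit counterexample).** *For every $N\le9\cdot10^7$, there are an MDP with these parameters, a behavior policy and a data set size such that $\mathbb P(\mathrm{loss}>0.12)\ge0.99$.*

On the event used in the proof, every pair reachable in $\tilde M$ has been observed. The treatment of unobserved pairs is therefore irrelevant.

Table 2 shows what is gained if the environment itself has only two successors per pair. At common discount factors, the dependence on $|S|$ stays close to linear.

| $\gamma$ | $\le1/\sqrt8$ | $0.5$ | $0.9$ | $0.95$ | $0.99$ |
|---|---|---|---|---|---|
| $\nu$ | $0$ | $0.33$ | $0.90$ | $0.95$ | $0.99$ |

*Table 2: The exponent of Theorem 3(ii) for $k=2$ and $|A|=4$.*

## 7 Related Work

Engelen et al. (2026) give a new proof of the SPIBB guarantee and sharpen it. For small errors, their Theorem 3.1 has the same order as the first row of Table 1. Their Equation (7) incorporates the two-successor bound, and Theorem 1 contradicts it as well. Engelen et al. (2025) also quote the logarithmic threshold.

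The closest negative result is due to Scholl et al. (2022). They use an action with many successors to disprove an assumption behind Soft-SPIBB, while treating SPIBB itself as safe. Sharma et al. (2025) use MDPs with many sparsely visited states in empirical comparisons, and state size-independent guarantees for a different algorithm. Our tree shares this fan-out idea, and adds leaves that tie the count threshold to the estimation error. Proposition 1 is an instance of the missing-mass phenomenon (Good, 1953).

With a fixed number of independent samples at every pair, a logarithmic dependence on $|S|$ per pair does suffice (Azar et al., 2013; Agarwal et al., 2020). Our upper bound borrows the total-variance argument of Azar et al., in a self-bounding form similar to that of Li et al. (2024). A transition at $\gamma\sqrt K=1$ is known for open-loop planning with $K$ actions (Bubeck and Munos, 2010). There it reflects the cost of searching a tree, whereas here it reflects selection bias.

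## 8 Conclusion

Rewriting an MDP with two successors per pair cannot lower the threshold that SPIBB needs. That threshold is linear in $|S|$ and in $1/(1-\gamma)$. A bound on the branching factor of the environment itself lowers the exponent of $|S|$ from $1$ to $\nu$.

Our bounds match up to logarithms for a fixed number of actions. We have not determined the dependence on $|A|$, which is polynomial in our upper bound. The lower bounds concern SPIBB, and do not exclude better guarantees for other algorithms or for data sets in which every episode is short.

## A Proofs

We scale the rewards so that $V_{\max}=1$.

### A.1 Lower Bounds

**Proof of Lemma 1.** If $K_i=0$, one of the two actions at leaf $i$ is bootstrapped, so $\pi_\odot=\pi_b$ there. The expected reward per step is zero, and the only possible successors are the leaf and $\bot$. Hence the leaf has value $0$ in both models.

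If $K_i=1$, then $\mathsf{good}$ is a sure self-loop in both models. The policy $\pi_\odot$ plays it and obtains value $1/3$.

At inner states of the tree, $\pi_\odot=\pi_b$, because either there is one action or all counts are at most $Y\le N$. So $o$ has value $\gamma^d(F-\theta)/3$ in $M$ and $\gamma^d(\tilde F-\theta)/3>0$ in $\tilde M$. Since $\tilde F>0$ implies $\tilde p>0$, the policy $\pi_\odot$ always plays $\mathsf{risky}$. Solving $V(\iota)=\gamma((1-p)V(\iota)+pV(o))$, and the same equation with $\tilde p$, gives the claim. ∎

**The Poisson limit.** We take $\eta=\mu/n$ and let $n\to\infty$, with $\mu$ and all other parameters fixed.

The probability that some episode plays $\mathsf{risky}$ twice is at most $n\eta^2\to0$. The number of episodes that start with $\mathsf{risky}$ converges in total variation to $\mathrm{Poi}(\mu)$. Up to an event of probability $o(1)$, we may therefore assume the following:

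- $\#(\iota,\mathsf{safe})>N$ and $\#(\iota,\mathsf{risky})\sim\mathrm{Poi}(\mu)$.
- The $Y_i$ are independent $\mathrm{Poi}(\lambda)$ variables with $\lambda=\mu p/m$, by Poisson thinning.

Moreover, $|\rho(\pi_b,M)|$ and $|\rho(\pi_b,\tilde M)|$ are at most $\eta=o(1)$. The next two proofs work in this limit, and their conclusions hold for all sufficiently large $n$.

The tree has at most $3m$ pairs. Each is used by a Poisson number of episodes with mean at least $2\lambda/3$. This gives the bound on unobserved pairs stated in Section 4.2.

**Proof of Theorem 1.** Set
$$\mu=2N,\qquad p=\frac{1-\gamma}4,\qquad\lambda=\frac{\mu p}m=\frac{N'}{2m},\qquad q=\frac\lambda N.$$
Then $\kappa(p)\ge\gamma/5$. By choosing $C_0$ large, we make $\lambda$, $k^{d_2}$, $m$ and $N$ exceed any required absolute constant.

*Step 1: which leaves are known.* Generate the data at each leaf from two i.i.d. sequences, independent of each other and of the arrivals. One lists the actions chosen at the leaf, and the other lists the outcomes of $\mathsf{bad}$. Let $Z_i\sim\mathrm{Bin}(N,q)$ count the exits to $\bot$ among the first $N$ outcomes at leaf $i$.

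The data use these outcomes up to the $Y_i$-th exit. Hence $\mathsf{bad}$ is known at leaf $i$ exactly when
$$K_i':=\mathbb I[Z_i<Y_i]=1.$$
If $K_i'=1$ and at least $N+1$ of the first $2N+1$ listed actions are $\mathsf{good}$, then $\mathsf{good}$ is known too. By Hoeffding's inequality, $K_i=K_i'$ for all $i$, except with probability at most $me^{-N/9}\le Ne^{-N/9}\le0.01$.

*Step 2: the bias at one leaf.* For a Poisson variable and bounded $\psi$, we have $\mathbb E[Y_i\psi(Y_i)]=\lambda\,\mathbb E[\psi(Y_i+1)]$. Applying this conditionally on $Z_i$ gives
$$\mathbb E[(Y_i-\lambda)K_i']=\lambda\,\mathbb P(Y_i=Z_i).$$
The variable $Z_i$ has mean $\lambda$ and variance at most $\lambda$. So $|Z_i-\lambda|\le2\sqrt\lambda$ with probability at least $3/4$.

For large $\lambda$, Stirling's formula gives $\mathbb P(Y_i=z)\ge1/(20\sqrt\lambda)$ for every integer $z$ with $|z-\lambda|\le2\sqrt\lambda$, because $e^{-2}/\sqrt{2\pi}>1/20$. Consequently,
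$$\mathbb E[(Y_i-\lambda)K_i']\ge\sqrt\lambda/30.$$
The variables $(Y_i-\lambda)K_i'$ are independent, and each has variance at most $\lambda$.

*Step 3: the weights in the tree.* Define
$$T=\frac12\sum_{(s,a)}\left|\#(s,a)-\frac{\#(s)}{|A|}\right|,$$
where the sum is over the pairs on the first $d_1$ levels.

Consider a walk from $o$ that uses $\tilde P$ and the empirical action frequencies $\#(s,a)/\#(s)$. It reaches an inner state $s$ with probability $\#(s)/Y$, and leaf $i$ with probability $Y_i/Y$. Couple it step by step with the walk that uses $\tilde P$ and $\pi_b$. The walks separate with probability at most $T/Y$, so
$$\tilde F\ge\sum_i\frac{Y_i}YK_i-\frac TY.\tag{2}$$

A state $s$ on level $j<d_1$ has $\mathbb E\,\#(s)=m\lambda/b^j$. Given $\#(s)$, the count $\#(s,a)$ is $\mathrm{Bin}(\#(s),1/|A|)$. Each of the $|A|b^j$ absolute values on this level thus has mean at most $\sqrt{m\lambda/(|A|b^j)}$. Since $b\ge4$,
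$$\mathbb ET\le\frac12\sum_{j<d_1}\sqrt{|A|b^jm\lambda}\le\sqrt{b^{d_1}m\lambda}=m\sqrt{\lambda/k^{d_2}}.$$

*Step 4: a good event.* Put $r=10/\sqrt{m\lambda}$ and $f=\mathbb EK_1'$. By Steps 1–3 and the inequalities of Chebyshev and Markov, each of the following fails with probability at most $0.01$:

1. $K_i=K_i'$ for all $i$.
2. $|\#(\iota,\mathsf{risky})/(2N)-1|\le r$.
3. $|Y/(m\lambda)-1|\le r$.
4. $\frac1{m\lambda}\sum_i(Y_i-\lambda)K_i'\ge\frac1{30\sqrt\lambda}-r$.
5. $T\le100\,m\sqrt{\lambda/k^{d_2}}$.
6. $|\frac1m\sum_iK_i'-f|\le5/\sqrt m$.

Let $\mathcal G$ be their intersection, so that $\mathbb P(\mathcal G)\ge0.94$. We may assume $r\le1/3$. On $\mathcal G$, both actions at $\iota$ are known, $m\lambda/2\le Y\le N$, and $|\tilde p/p-1|\le3r$.

Replacing $Y$ by $m\lambda$ in the sum in (2) changes that sum by at most $r$. Therefore, on $\mathcal G$,
$$\tilde F-F\ge\frac1{\sqrt\lambda}\left(\frac1{30}-\frac{20}{\sqrt m}-\frac{200}{\sqrt{k^{d_2}}}\right)\ge\frac1{40\sqrt\lambda}.\tag{3}$$

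*Step 5: part (a).* Take $\theta=0$. The formula for $\kappa$ gives $|\kappa(\tilde p)-\kappa(p)|\le\kappa(p)|\tilde p/p-1|$. By Lemma 1 and (3), on $\mathcal G$,
$$\mathrm{gap}\ge\frac{\gamma^d\kappa(p)}3\left(\frac1{40\sqrt\lambda}-3r\right)-o(1)\ge\frac{\gamma^{d+1}}{750\sqrt\lambda}-o(1).$$
Since $\lambda=N'/(2m)$, this proves (a).

*Step 6: part (b).* The law of the observed transitions does not depend on $\theta$. Put $\epsilon_0=1/(80\sqrt\lambda)$, and draw $\theta$ independently and uniformly from
$$[\,f-5/\sqrt m,\ f+5/\sqrt m+2\epsilon_0\,]\cap[0,1].$$
On $\mathcal G$, this interval contains $[F+\epsilon_0,F+2\epsilon_0)$, because $F+2\epsilon_0\le\tilde F\le1$. For $\theta$ in the smaller interval, Lemma 1 applies and gives
$$\mathrm{loss}\ge\gamma^{d+1}\epsilon_0/15-o(1).$$
Jointly over $\theta$ and the data, this has probability at least
$$\frac{0.94\,\epsilon_0}{10/\sqrt m+2\epsilon_0}\ge c\min\{1,m/\sqrt{N'}\}.$$
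Some fixed $\theta$ does at least as well. Decreasing $c$ absorbs the $o(1)$ terms. ∎

**Proof of Proposition 1.** Take $d_1=0$, $d_2=1$, $k=m=10^8-3$, $p=1/20$, $\theta=0.9$ and $\mu=10^8$.

In the Poisson limit, $Y\sim\mathrm{Poi}(5\cdot10^6)$. By Chebyshev's inequality, $\#(\iota,\mathsf{risky})>N$ and $1\le Y\le m/10$, except with probability below $10^{-3}$. As $q\to0$, the probability that both actions are known at every entered leaf tends to one.

On these events, $\tilde F=1$ and $F\le0.1$. Lemma 1 gives
$$\mathrm{loss}\ge\frac{0.95}3\cdot\frac{0.95}{1.95}\cdot0.8-o(1)>0.123-o(1).$$
It remains to choose $q$ small and then $n$ large. ∎

### A.2 Upper Bounds

We call both states and pairs *nodes*, and view a path as a sequence of nodes $s_0,x_0,s_1,x_1,\dots$ with $x_t=(s_t,a_t)$. A nonterminal node $z$ is *frequent* if $\#(z)>N$. Put $\bar n(x)=\min\{\#(x),N\}$.

An *excursion* from $z$ starts at $z$, follows $\pi_b$ in $M$, and ends just before it returns to $z$ or reaches $\bot$. Let $h(z,x)$ be the probability that it contains the pair $x$. Let $g(z,x)$ be the expected number of occurrences of $x$ in it. We call $x$ *rare for $z$* if $h(z,x)<32L/N$. The functions $h,g$ and the notion of rareness do not depend on the data.

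**Lemma 2 (Coverage).** *With probability at least $1-\delta/2$, we have $\#(x)\ge Ng(z,x)/8$ for every frequent node $z$ and every pair $x$ that is not rare for $z$.*

*Proof.* Fix a node $z$ reachable under $\pi_b$ and a pair $x$ that is not rare for it. Write $h,g$ for $h(z,x),g(z,x)$.

Extend the data by infinitely many further episodes. By the strong Markov property, the successive excursions from $z$ are i.i.d. They are disjoint. If $z$ is frequent, the first $N$ of them lie entirely in the original data, because episodes are complete.

Given that an excursion contains $x$, the number of occurrences is geometric on $\{1,2,\dots\}$ with mean $g/h$. Each value has probability at most $h/g$, so this number is at least $g/(2h)$ with probability at least $1/2$.

By the Chernoff bound, at least $Nh/4$ of the first $N$ excursions contain that many occurrences, except with probability $e^{-Nh/16}\le e^{-2L}$. Together they contain at least $Ng/8$ occurrences. A union bound over at most $2|S|^2|A|^2$ choices of $(z,x)$ finishes the proof. ∎

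For $W\colon S\to[-1,1]$, define
$$\xi_W(x)=\sum_{s'}\big(\tilde P(s'\mid x)-P(s'\mid x)\big)W(s'),\qquad\sigma_W^2(x)=\operatorname{Var}_{s'\sim P(\cdot\mid x)}W(s').$$

**Lemma 3 (Weighted deviations).** *Fix a set $X$ of pairs. Let $S_X$ be the set of their successors, and put $D=|X|+|S_X|$. With probability at least $1-\delta/(4N|S|)$,*
$$\sum_{x\in X}w(x)|\xi_W(x)|\le r\sum_{x\in X}w(x)\sigma_W^2(x)+\frac{8\omega DL}r$$
*holds simultaneously for all $W\colon S\to[-1,1]$, all $r\in(0,1/2]$, all $\omega>0$, and all weights $0\le w(x)\le\omega\bar n(x)$.*

*Proof.* Assume $X\neq\emptyset$. For $\phi\colon X\to[-1/2,1/2]$, put
$$\Psi_{\phi,W}(x)=\phi(x)\xi_W(x)-\phi(x)^2\sigma_W^2(x).$$
First fix $\phi$ and $W$. To each observed transition $(x,s')$ with $x\in X$, assign the increment
$$U=\phi(x)\big(W(s')-\mathbb E_{P(\cdot\mid x)}W\big).$$
It has conditional mean zero, and $|U|\le1$. Since $e^U\le1+U+U^2$, the running product of the factors $\exp(U-\phi(x)^2\sigma_W^2(x))$ is a nonnegative supermartingale. Stopping it at the end of the data gives
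$$\mathbb E\exp\Big(\sum_{x\in X}\#(x)\Psi_{\phi,W}(x)\Big)\le1.$$

Only the values of $W$ on $S_X$ enter this sum. Restrict these values, and those of $\phi$, to multiples of $1/N$. There are at most $(2N+1)^D$ choices. By Markov's inequality and a union bound, with the stated probability all of them satisfy
$$\sum_{x\in X}\#(x)\Psi_{\phi,W}(x)\le DL+2L.$$

For a grid function $W$, let $\phi^*$ maximize each $\Psi_{\phi,W}(x)$ over the grid. These maxima are nonnegative, since $0$ is a grid point. Hence every grid function $\phi$ satisfies
$$\sum_x\bar n(x)\Psi_{\phi,W}(x)\le\sum_x\#(x)\Psi_{\phi^*,W}(x)\le DL+2L.$$
Rounding arbitrary $\phi$ and $W$ toward zero onto the grid changes each $\Psi_{\phi,W}(x)$ by at most $5/N$. As $\bar n\le N$, all $\phi$ and $W$ satisfy
$$\sum_x\bar n(x)\Psi_{\phi,W}(x)\le DL+2L+5|X|\le8DL.$$

Now take $\phi(x)=r\operatorname{sign}(\xi_W(x))\,w(x)/(\omega\bar n(x))$, with $\phi(x)=0$ if $\bar n(x)=0$. Using $w\le\omega\bar n$ in the quadratic term, we get
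$$\frac r\omega\sum_xw(x)|\xi_W(x)|-\frac{r^2}\omega\sum_xw(x)\sigma_W^2(x)\le8DL.\qquad∎$$

**Proof of Theorem 2.** Let $X_t(s_0)$ be the set of pairs that can occur at time $t$ on a path of $M$ from $s_0$. It has at most $|A|b^t$ elements, and these have at most $b^{t+1}$ successors.

Apply Lemma 3 to $X_t(s_0)$ for all $s_0$ and all $t<N$, and also to the set of all pairs. These are at most $2N|S|$ sets. So with probability at least $1-\delta$, all these conclusions hold together with that of Lemma 2.

Fix such a data set, a policy $\pi\in\Pi_b$ and a frequent state $s_0$. From now on, expectations refer to a fresh path from $s_0$ under $\pi$ in $M$. All functions of the path are zero after it reaches $\bot$.

*Step 1: decomposing the error.* Write $\tilde Q=Q^\pi_{\tilde M}$, $W=\gamma V^\pi_{\tilde M}$, $\xi=\xi_W$ and $\sigma=\sigma_W$. The pairs along a path of $\tilde M$ also follow a path of $M$, so $|\tilde Q|\le1$ and $|W|\le1$. The Bellman equations give
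$$(\tilde Q-Q^\pi_M)(x_t)=\xi(x_t)+\gamma\,\mathbb E\big[(\tilde Q-Q^\pi_M)(x_{t+1})\mid x_t\big].$$
Hence every stopping time $\tau'$ of the sequence $(x_t)$ satisfies
$$|V^\pi_{\tilde M}(s_0)-V^\pi_M(s_0)|\le\mathbb E\sum_{t<\tau'}\gamma^t|\xi(x_t)|+2\,\mathbb E\gamma^{\tau'}.\tag{4}$$

The *source* of $x_t$ is the last frequent node on the path up to and including $x_t$. It exists because $s_0$ is frequent. Let $\tau$ be the first time $t$ at which $x_t$ is rare for its source, with $\tau=\infty$ if there is none.

We split time into *windows* $I$ of two kinds, with the following associated quantities.

| Window $I$ | $j$ | $\ell$ | $X$ | $y_I$ |
|---|---|---|---|---|
| $\{t\}$ with $t<N$ | $t$ | $t+1$ | $X_t(s_0)$ | $(t+1)b^{t+1}L/N$ |
| $\{J,J+1,\dots\}$ | $J$ | $J+H$ | all pairs | $(J+H)\lvert S\rvert\lvert A\rvert L/N$ |

In both cases, $\ell|X|L/N\le y_I$ and $\ell DL/N\le2y_I$. Reading an empty maximum as zero, we also have
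$$\sum_{t'\ge0}\max\{\gamma^t:t\in I,\ t\ge t'\}=\gamma^j\ell.\tag{5}$$
Define
$$w(x)=\mathbb E\sum_{t\in I,\,t<\tau}\gamma^t\,\mathbb I[x_t=x],\qquad E_I=\sum_{x\in X}w(x)|\xi(x)|.$$

*Step 2: occupancies are bounded by counts.* Condition on the path up to a position that holds a frequent node $z$. A continuation that consists of non-frequent nodes uses only bootstrapped pairs, so it has the same probability under $\pi$ and $\pi_b$. It also avoids $z$, and is therefore an initial piece of an excursion from $z$.

It follows that the expected number of occurrences of $x$ with this position as their source is at most $g(z,x)$. The probability of at least one such occurrence is at most $h(z,x)$.

If $x$ is bootstrapped and not rare for $z$, Lemma 2 gives $g(z,x)\le8\bar n(x)/N$. If $x$ is known, it is its own source, and $g(x,x)=1=\bar n(x)/N$.

Each time $t'$ offers two positions for a source, namely $s_{t'}$ and $x_{t'}$. Summing over the positions with (5) gives
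$$w(x)\le\frac{16\gamma^j\ell}N\,\bar n(x).\tag{6}$$
Similarly, a given position is the source of a rare pair in $X$ with probability at most $32|X|L/N$. Therefore
$$\mathbb E\big[\gamma^\tau\,\mathbb I[\tau\in I]\big]\le64\gamma^jy_I.\tag{7}$$

*Step 3: total variance.* We claim that
$$\sum_xw(x)\sigma^2(x)\le3\gamma^j+2E_I.\tag{8}$$
For $I=\{t\}$, this follows from $\sigma^2\le1$.

For the infinite window, note that $\mathbb E_{P(\cdot\mid x)}W=\tilde Q(x)-R(x)-\xi(x)$. The square of this mean is at least $\tilde Q(x)^2-2|R(x)|-2|\xi(x)|$. Bounding the second moment of $W$ by Jensen's inequality, we obtain
$$\sigma^2(x_t)\le\gamma\,\mathbb E[\tilde Q(x_{t+1})^2\mid x_t]-\tilde Q(x_t)^2+2|R(x_t)|+2|\xi(x_t)|.$$
Multiply by $\gamma^t\,\mathbb I[J\le t<\tau]$, which is determined by $x_0,\dots,x_t$. Then sum over $t$ and take expectations. The terms in $\tilde Q^2$ telescope to at most $\gamma^J$. The reward terms contribute at most $2\gamma^J$, and the remaining terms give $2E_I$. This proves (8).

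*Step 4: one window.* Suppose that $y_I\le1$. By (6), Lemma 3 applies with $\omega=16\gamma^j\ell/N$. Taking $r=\sqrt{y_I}/4$ and using (8), we get
$$E_I\le3r\gamma^j+\tfrac12E_I+256\gamma^jy_I/r.$$
Together with (7), this yields
$$E_I+2\,\mathbb E\big[\gamma^\tau\,\mathbb I[\tau\in I]\big]\le2200\,\gamma^j\sqrt{y_I}.\tag{9}$$

*Step 5: summing the windows.* Fix $J$, write $y_t=(t+1)b^{t+1}L/N$, and let $y_\infty$ be the value of $y_I$ for the infinite window. Note that $y_t\le1$ implies $t<N$. There are three cases.

- If $y_t\le1$ for all $t<J$ and $y_\infty\le1$, use $\tau'=\tau$ in (4). Sum (9) over $\{0\},\dots,\{J-1\}$ and the infinite window.
- If $y_t\le1$ for all $t<J$ but $y_\infty>1$, use $\tau'=\min\{\tau,J\}$. Sum (9) over $\{0\},\dots,\{J-1\}$. The remainder is at most $2\gamma^J$.
- Otherwise, let $t^*<J$ be the first index with $y_{t^*}>1$, and use $\tau'=\min\{\tau,t^*\}$. Sum (9) over the earlier times. The remainder is at most $2\gamma^{t^*}\le2\gamma^{t^*}\sqrt{y_{t^*}}$.

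In each case, the error is at most $2200\big(\sum_{t<J}\gamma^t\sqrt{y_t}+\gamma^J\min\{1,\sqrt{y_\infty}\}\big)$. Since $J$ was arbitrary, the theorem follows. ∎

**Proof of Corollary 1.** At every frequent state $s$ and for every $\pi\in\Pi_b$,
$$V^{\pi_\odot}_M(s)\ge V^{\pi_\odot}_{\tilde M}(s)-B\ge V^\pi_{\tilde M}(s)-B\ge V^\pi_M(s)-2B.$$
A non-frequent state has no known pair. So $\pi_\odot$ and $\pi$ both follow $\pi_b$ until the first frequent state is reached. Conditioning on that state and its time of arrival proves the first claim.

If $n>N$, then $\iota$ is frequent. Applying Theorem 2 at $\iota$ to $\pi_\odot$ and to $\pi_b$ bounds the gap. ∎

**Proof of Theorem 3.** *Lower bounds.* We may assume $C_0\ge3$. If $k^{d_2}\ge C_0$ and $m\le m_*/C_0$, then Theorem 1 applies. Its MDP has at most $|S|$ states, and we pad it with unreachable ones.

For (i), take $d_1=0$, $d_2=1$ and $k=m=\lfloor m_*/C_0\rfloor$.

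For (ii), let $d_2$ be the least integer with $k^{d_2}\ge C_0$. If $\nu=0$, take $d_1=0$. Otherwise, take the largest $d_1$ with $m\le m_*/C_0$, so that $b^{d_1}\ge c_bm_*$. In both cases, using $\gamma\ge1/b$,
$$\gamma^{2d+2}m=\gamma^{2d_2+2}\,k^{d_2}\,(\gamma^2b)^{d_1}\ge c_bm_*^\nu.$$
Theorem 1(a) now gives the bounds for the gap. Theorem 1(b) gives those for the loss, because its probability is at least $c/\sqrt N$.

*Upper bounds.* By Corollary 1, it suffices to bound $B$. For (i), take $J=0$ and use $\min\{1,|S|/N'\}=m_*/N'$.

For (ii), let $J$ be the largest integer with $b^J\le m_*$. Then $J\le L$, and $(\gamma^2b)^t\le m_*^\nu$ for all $t\le J$. The sum over $t<J$ in Theorem 2 is therefore at most $L^2\sqrt{b\,m_*^\nu/N}$. Since $J+H\le2LH$ and $m_*<b^{J+1}$, the last term is at most
$$\gamma^JL\sqrt{2|A|m_*/N'}\le L\sqrt{2|A|b\,m_*^\nu/N'}.$$
Both are at most $C_bL^2\sqrt{m_*^\nu/N'}$. ∎
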